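\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\imp}{\supset}
\newcommand{\defn}{\triangleq}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\lvl}{\mathrm{lvl}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\n}[1]{\mathit{#1}}
\newcommand{\Num}{\mathsf{Num}}
\newcommand{\Pool}{\mathsf{Pool}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\pL}{{+}\mathcal L}
\newcommand{\pR}{{+}\mathcal R}
\newcommand{\nL}{{-}\mathcal L}
\newcommand{\nR}{{-}\mathcal R}
\newcommand{\muL}{\mu\mathcal L}
\newcommand{\nuR}{\nu\mathcal R}
\newcommand{\LDIN}{\mathrm{LD}^{\mu\nabla}}

\title{Weak stratification without induction rules:\\
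cut elimination for finite proofs with structural recursion,\\
and a derivation of induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak stratification lets a predicate occur negatively in its own definition, as logical relations require. The resulting logics are known to be consistent, by cut elimination for their ground, infinitary versions. We prove a cut elimination theorem for the calculus with eigenvariables. It applies to finite derivations that use no induction or coinduction rule, over finite sets of definitions that are \emph{narrow}: a fixed number of recursive calls reaches only boundedly many levels. Structurally recursive definitions are narrow, and $\lambda$-terms and the $\nabla$ quantifier are allowed. If induction or coinduction rules are used, only cuts on inductive or coinductive atoms remain.

Unrestricted weak stratification behaves very differently. We show that every instance of induction on the natural numbers has a finite derivation, with no induction rule, from eight additional weakly stratified clauses. Hence cut elimination fails for weakly stratified definitions even with first-order terms and without induction rules. Moreover, an arithmetical sentence with free predicate letters is valid in the standard model exactly when its negative translation has a finite induction-free derivation in some finite, first-order, weakly stratified extension of the recursive clauses for arithmetic.
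\end{abstract}

\section{Introduction}

In a logic of definitions, a predicate is specified by clauses. A proof may unfold the predicate on the right of a sequent, and analyse it by cases on the left. The logic $\mathcal G$ of the Abella proof assistant \cite{GMN11} is of this kind. It avoids paradox by forbidding a predicate to occur to the left of an implication in its own definition. This excludes logical relations, which have clauses such as
\begin{equation}\label{eq:logeq}
\n{logeq}\ (\n{arr}\ A\ B)\ S\ T\defn
\forall u,v.\ \n{logeq}\ A\ u\ v\imp\n{logeq}\ B\ (\n{app}\ S\ u)\ (\n{app}\ T\ v).
\end{equation}

Tiu \cite{Ti12} admitted such clauses by assigning levels to ground atoms instead of predicate symbols. His condition is called \emph{weak} or \emph{ground} stratification. He proved consistency and a head normal form theorem through an infinitary calculus of ground sequents. Guermond and Nadathur \cite{GN25} extended the consistency proof to inductive definitions, and Guermond \cite{Gu26} to a logic $\LDIN$ that also has the $\nabla$ quantifier. Both papers leave open cut elimination for the logic with eigenvariables, which is the one in which proofs are written.

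The obstacle, already noted by Gacek \cite[\S9.1]{Ga09}, is that case analysis instantiates eigenvariables. Consider
\begin{equation}\label{eq:ev}
\n{ev}\ z\defn\top\qquad\qquad\n{ev}\ (s\ X)\defn\n{ev}\ X\imp\bot .
\end{equation}
A measure on cut formulas should make $\n{ev}\ (s\ x)$ larger than $\n{ev}\ x$, because of the second clause. It should also make it no larger, because it is a substitution instance of $\n{ev}\ x$. So no measure of a single formula will serve.

Our first result overcomes this obstacle. We measure a cut formula \emph{relative to the formula of the cut from which it arose}, and we instantiate the two together. A derivation of height $k$ looks at most $k$ steps into its cut formula. We call a set of definitions \emph{narrow} if the number of levels met in $k$ recursive calls is bounded, whatever the starting atom. For narrow definitions the relative measure is a natural number that does not grow under substitution. Structurally recursive definitions such as (\ref{eq:logeq}) and (\ref{eq:ev}) are narrow. We prove the following for finite sets of clauses.

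\begin{itemize}
\item \emph{Cut elimination} (Theorem~\ref{thm:cut}). Over narrow definitions, every finite derivation without induction or coinduction rules can be made cut-free. If those rules occur, all cuts can be removed except cuts on inductive or coinductive atoms, and no new invariants are needed.
\end{itemize}

In particular, narrow auxiliary definitions add nothing to what finite induction-free derivations can prove. One might expect the same of all weakly stratified definitions, at least over first-order terms. Our second result shows that they add as much as they possibly could to arithmetic.

\begin{itemize}
\item \emph{Induction from stratification} (Theorem~\ref{thm:ind}). Every instance of induction on the natural numbers has a finite derivation without induction rules, once eight weakly stratified clauses for new predicates are added.
\item \emph{Completeness} (Theorem~\ref{thm:complete}). An arithmetical sentence with free predicate letters holds in $\mathbb N$ under all interpretations of the letters if and only if its negative translation has a finite induction-free derivation in some finite, first-order, weakly stratified extension of the clauses for arithmetic.
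\end{itemize}

The same constructions show that none of the three restrictions in the cut elimination theorem can simply be omitted (Proposition~\ref{prop:sharp}). These are narrowness, the finiteness condition on derivations, and the absence of induction rules.

Section~\ref{sec:logic} presents the logic. Section~\ref{sec:narrow} defines narrowness and gives examples. Section~\ref{sec:red} treats a single cut, and Section~\ref{sec:elim} proves cut elimination. Section~\ref{sec:ind} derives induction. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:related} discusses related work and remaining questions.

\section{The logic}\label{sec:logic}

We use the rules of $\LDIN$ together with the coinduction rule of $\mathcal G$. We group the connectives into two families, so that each argument has few cases.

\subsection{Syntax}

Terms are simply typed $\lambda$-terms over a finite signature, modulo $\alpha\beta\eta$-conversion. A \emph{term type} is a type in which the type $o$ of formulas does not occur. Variables, term constants and arguments of predicates have term types. Each term type has infinitely many \emph{nominal constants}. Formulas are built from atoms with $\bot,\top,\wedge,\vee,\imp,\forall,\exists,\nabla$. An expression \emph{lies over} a finite set $\X$ of variables if its free variables are in $\X$. It is \emph{ground} if it lies over $\emptyset$.

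As in $\mathcal G$, the nominal constants of a formula are local to it. We therefore identify two formulas, or two substitutions, that differ by a type-preserving permutation of nominal constants. To form $A\theta$, we first rename the nominal constants of $\theta$ apart from those of $A$. The composite $\theta\sigma$ is formed in the same way, and $(A\theta)\sigma=A(\theta\sigma)$. This is the nominal capture-avoiding substitution of \cite{GMN11}. Because of the nominal constants, every $\X$ has a ground substitution.

A term is \emph{first-order} if it is built from variables of base type by applying constants of the signature to arguments of base type. A formula, clause or derivation is first-order if all its terms are first-order, its variables have base types, and $\nabla$ does not occur. When discussing this fragment we assume that each base type has a ground first-order term.

\subsection{Definitions and components}

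Throughout, $\D$ is a \emph{finite} set of clauses $H\defn B$, with $H$ an atom. A predicate that heads no clause is \emph{undefined}. An \emph{instance} of a clause is obtained by applying one substitution to $H$ and $B$ jointly. Clauses may contain nominal constants, which are then renamed jointly. This has the effect of $\nabla$ in the head of a clause \cite{GMN08}. An \emph{extension} of $\D$ adds new predicates and clauses for them.

A formula over $\X$ other than an undefined atom is \emph{positive} or \emph{negative}, and has the \emph{components} listed in Figure~\ref{fig:comp}. A component of a positive formula is a formula. A component of a negative formula is a pair $\vec B\Rightarrow E$, where the list $\vec B$ has length at most one. An undefined atom has no components.

\begin{figure}[ht]
\[
\begin{array}{l|l@{\qquad\quad}l|l}
\text{positive}&\text{components}&\text{negative}&\text{components}\\\hline
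\bot&\text{none}&\top&\text{none}\\
B\vee E&B,\ \ E&B\wedge E&{}\Rightarrow B,\ \ {}\Rightarrow E\\
\exists x.B&B[t/x]&\forall x.B&{}\Rightarrow B[t/x]\\
\nabla x.B&B[c/x]&B\imp E&B\Rightarrow E\\
\text{defined atom }A&B,\text{ for each instance }A\defn B&&
\end{array}
\]
\caption{Components. Here $t$ is any term over $\X$ and $c$ is a nominal constant not in $B$.}
\label{fig:comp}
\end{figure}

Inspection of the figure gives \emph{stability}:
\begin{equation}\label{eq:stable}
\text{if $\kappa$ is a component of $A$, then $\kappa\theta$ is a component of $A\theta$.}
\end{equation}

A \emph{cover} of $A$ is a family of pairs $(\theta_i,\kappa_i)$, where $\kappa_i$ is a component of $A\theta_i$, with the following property. Whenever $\kappa$ is a component of $A\theta$, there are $i$ and $\sigma$ with $\theta=\theta_i\sigma$ and $\kappa=\kappa_i\sigma$. The familiar rules come from the following covers.
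\begin{itemize}
\item For a propositional connective or $\nabla$, pair each component with the identity substitution.
\item For $\forall x.B$ or $\exists x.B$, take the inclusion of $\X$ in $\X,y$ and the instance $B[y\,\vec c/x]$, where $\vec c$ lists the nominal constants of $B$. The instance $B\theta[t/x]$ is obtained by extending $\theta$ with $\lambda\vec c.t/y$.
\item For a defined atom, take all pairs $(\theta,\kappa)$, or those given by complete sets of unifiers with the heads of clauses. For first-order atoms and heads, most general unifiers give a finite cover.
\end{itemize}
If the clauses contain no nominal constants, the pairs in which $\theta$ contains none already cover a defined atom. To see this, replace the nominal constants of an arbitrary $\theta$ by fresh variables. This is the cover used in \cite{Gu26}.

\subsection{Rules}

A sequent $\Gamma\vdash C$ consists of a finite set $\Gamma$ of formulas and a formula $C$, over a set of eigenvariables that we leave implicit. The rules are in Figure~\ref{fig:rules}. A predicate $p$ may be declared \emph{inductive} or \emph{coinductive}. It then has a single clause $p\,\vec x\defn B\,p\,\vec x$, where $B$ does not contain $p$. The operator $B$ and the \emph{invariant} $S$ are closed and contain no nominal constants.

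\begin{figure}[ht]
\[
\dfrac{}{\Gamma\vdash A}\ \textsc{Init}\quad(A\in\Gamma)
\qquad\qquad
\dfrac{\Gamma\vdash B\qquad\Gamma,B\vdash C}{\Gamma\vdash C}\ \n{cut}
\]
For $A$ positive, with a component $B$ or a cover $(\theta_i,B_i)_i$:
\[
\dfrac{\Gamma\vdash B}{\Gamma\vdash A}\ \pR
\qquad\qquad
\dfrac{\{\Gamma\theta_i,B_i\vdash C\theta_i\}_i}{\Gamma\vdash C}\ \pL\quad(A\in\Gamma)
\]
For $A$ negative, with a cover $(\theta_i,\vec B_i\Rightarrow E_i)_i$ or a component $\vec B\Rightarrow E$:
\[
\dfrac{\{\Gamma\theta_i,\vec B_i\vdash E_i\}_i}{\Gamma\vdash A}\ \nR
\qquad\qquad
\dfrac{\{\Gamma\vdash B\}_{B\in\vec B}\qquad\Gamma,E\vdash C}{\Gamma\vdash C}\ \nL\quad(A\in\Gamma)
\]
For $p$ inductive and coinductive respectively:
\[
\dfrac{B\,S\,\vec x\vdash S\,\vec x\qquad\Gamma,S\,\vec t\vdash C}{\Gamma\vdash C}\ \muL\quad(p\,\vec t\in\Gamma)
\qquad
\dfrac{S\,\vec x\vdash B\,S\,\vec x\qquad\Gamma\vdash S\,\vec t}{\Gamma\vdash p\,\vec t}\ \nuR
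\]
\caption{Inference rules. The formula $A$, or $p\,\vec t$, is \emph{principal}.}
\label{fig:rules}
\end{figure}

Compared with \cite{Gu26}, weakening and contraction are absorbed into the rules, and a multicut is written as a sequence of cuts. The rule \textsc{Init} for compound formulas and the rule $\pL$ for inductive atoms are derived rules there.

A \emph{derivation} is a well-founded, possibly infinitely branching, tree of rule instances. Its height is the supremum of the heights of its immediate subderivations, each increased by one. It is \emph{induction-free} if it uses neither $\muL$ nor $\nuR$. It is \emph{bounded} if its height is finite and there is a bound on the number of logical symbols in its cut formulas. Every finite derivation is bounded.

\subsection{Stratification}

A \emph{level function} assigns an ordinal to each ground atom. It is extended to ground formulas by $\lvl(B\imp E)=\max(\lvl(B)+1,\lvl(E))$. Every other compound formula receives the supremum of the levels of the formulas in its components, so that $\bot$ and $\top$ have level $0$.

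\begin{definition}[Weak stratification \cite{Ti12,Gu26}]
$\D$ is \emph{weakly stratified} by a level function if $\lvl(A)\geq\lvl(B)$ for every ground instance $A\defn B$ of a clause, and the level of an inductive or coinductive atom depends only on its predicate.
\end{definition}

\section{Narrow definitions}\label{sec:narrow}

\subsection{Paths and recursive calls}

A \emph{step} goes from a formula over $\X$ to a formula occurring in one of its components. It is \emph{negative} if it goes from an implication to its antecedent. A \emph{path} is a finite sequence of consecutive steps, and its \emph{weight} is the number of negative steps. By (\ref{eq:stable}), a substitution maps a path to a path of the same length and weight. If $\D$ is weakly stratified, levels never increase along a ground path, and they decrease strictly at negative steps.

Partition the predicates into \emph{classes} of mutual recursion. These are the strongly connected components of the graph that joins the predicate of each head to the predicates of its body. A \emph{recursive call} is a nonempty ground path between two atoms of the same class, with no atom in between.

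\begin{definition}[Narrowness]
$\D$ is \emph{narrow} if it is weakly stratified by a level function with the following property. For every $k$ there is a natural number $w_k$ such that, for every ground atom $A$, the atoms reachable from $A$ by at most $k$ recursive calls have at most $w_k$ different levels.
\end{definition}

Infinitely many atoms may be reachable, and a single call may lower the level by any amount. Calls to other classes are not counted. Below, $b\geq1$ bounds the number of logical symbols in the bodies of $\D$.

\subsection{Examples}

Call $\D$ \emph{structurally recursive} if each class satisfies one of the following conditions, and each class containing an inductive or coinductive predicate satisfies the first.
\begin{enumerate}
\item In the clauses of the class, no predicate of the class occurs to the left of an implication.
\item Each predicate of the class has a designated argument. In each clause of the class, the designated argument of the head is a first-order term $t$. In every atom of the class in the body, the designated argument is a subterm of $t$, and it is a proper subterm if the atom lies to the left of an implication.
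\end{enumerate}
There is no condition on the other arguments, which may be arbitrary $\lambda$-terms.

\begin{proposition}\label{prop:struct}
A structurally recursive set of definitions is narrow.
\end{proposition}

\begin{proof}
Number the classes so that the bodies of class $j$ mention only classes up to $j$. Give a ground atom of class $j$ the level $\omega\cdot j+b(d+1)$. Here $d$ is the size of the normal form of its designated argument, or $0$ for a class of the first kind.

An occurrence in a body lies to the left of at most $b$ implications. So the atoms of earlier classes, and $\bot$ and $\top$, contribute at most $\omega\cdot j+b$ to the level of the body. An atom of class $j$ to the left of an implication contributes at most $\omega\cdot j+bd+b$. Any other atom of class $j$ contributes at most the level of the head. Thus $\D$ is weakly stratified.

In a class of the first kind the level is constant. In a class of the second kind, a recursive call replaces the designated argument by its subterm at one of $c$ fixed positions, where $c$ is the number of atoms in the bodies of $\D$. So $w_k=(c+1)^k$ suffices.
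\end{proof}

This covers strictly stratified definitions, the predicates $\n{ev}$ and $\n{logeq}$ of \cite{Gu26}, and the reducibility predicate of \cite{GN25}.

Narrowness also allows recursion under binders. Take distinct base types of object terms and object formulas, and the clauses
\[
\n{holds}\ (\n{imp}\ A\ B)\defn\n{holds}\ A\imp\n{holds}\ B
\qquad
\n{holds}\ (\n{all}\ F)\defn\forall x.\,\n{holds}\ (F\,x),
\]
where $x$ ranges over object terms. Let the level of $\n{holds}\ A$ be the size of the outer tree of constructors $\n{imp}$ and $\n{all}$ in $A$. That tree is the same for all instances $F\,t$, so $w_k=2^{k+1}$ suffices.

\section{Cut reductions}\label{sec:red}

In this section we fix a set $\K$ of predicates and a natural number $k$. A \emph{$\K$-atom} is an atom whose predicate is in $\K$. A \emph{$\K$-derivation} is one in which every cut formula, and every principal formula of $\muL$ or $\nuR$, is a $\K$-atom. We show how to combine two $\K$-derivations that are joined by one further cut.

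\subsection{The relative rank}

Let $\V_k(A)$ be the set of formulas reached from $A$ by paths of at most $k$ steps that contain no $\K$-atom. By stability,
\begin{equation}\label{eq:V}
C\in\V_k(A)\quad\text{implies}\quad C\theta\in\V_k(A\theta).
\end{equation}

\begin{definition}[Rank]
For $C\in\V_k(A)$, the \emph{rank} $\rk(A,C)\in\mathbb N\cup\{\infty\}$ is the supremum, over ground substitutions $\delta$, of the weights of the paths that start at $C\delta$ and stay inside $\V_k(A\delta)$.
\end{definition}

The paths in this definition may have any length.

\begin{lemma}[Rank lemma]\label{lem:rank}
Let $B,C\in\V_k(A)$.
\begin{enumerate}
\item $\rk(A\theta,C\theta)\leq\rk(A,C)$ for every $\theta$.
\item If there is a step from $C$ to $B$, then $\rk(A,B)\leq\rk(A,C)$. If it is negative, then $\rk(A,B)+1\leq\rk(A,C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), $\theta\delta$ is ground whenever $\delta$ is. For (2), take a path from $B\delta$ inside $\V_k(A\delta)$. At least one exists, since there is a ground $\delta$ and the path may be empty. By (\ref{eq:stable}) and (\ref{eq:V}) we can prefix to it the step from $C\delta$ to $B\delta$.
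\end{proof}

\subsection{Marked derivations}

We use marks to follow the formulas that descend from the cut being eliminated. A \emph{marked sequent} $A\mid\Gamma\vdash C$ has an additional formula $A$ over its eigenvariables, called the \emph{anchor}. Each formula of the sequent is \emph{marked} or \emph{plain}, and every marked formula must belong to $\V_k(A)$. A context may contain both a marked and a plain copy of a formula. We write $B^*$ for the marked copy of $B$, except that $B^*$ is plain when $B$ is a $\K$-atom.

A \emph{marked derivation} is a $\K$-derivation made of marked sequents, subject to these conventions.
\begin{enumerate}
\item The anchor, and the formulas carried over from the conclusion, pass to the premises with their marks. A rule with a cover instantiates all of them by $\theta_i$.
\item In $\pL$, $\pR$, $\nL$ and $\nR$, a formula $B$ taken from a component appears as $B^*$ if the principal formula is marked. Otherwise it is plain.
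\item Cut formulas and instances of invariants are plain. The first premise of $\muL$ or $\nuR$ has an ordinary $\K$-derivation, with no marks or anchor.
\item \textsc{Init} disregards marks.
\end{enumerate}
If the end sequent has no marks, there are none anywhere in the derivation.

\begin{lemma}[Substitution lemma]\label{lem:subst}
Suppose $A\mid\Gamma\vdash C$ has a marked derivation of height at most $h$, where $h$ is an ordinal. Let $A\theta\mid\Gamma'\vdash C'$ be a marked sequent obtained from $A\theta\mid\Gamma\theta\vdash C\theta$ by erasing some marks and enlarging the context. Then it has a marked derivation of height at most $h$. This derivation has no new invariants, and its covers may be prescribed arbitrarily.
\end{lemma}

\begin{proof}
By induction on the derivation. Suppose the last rule uses the cover $(\theta_i,\kappa_i)_i$ of its principal formula $P$, and let $(\tau_j,\lambda_j)_j$ be the prescribed cover of $P\theta$. Since $\lambda_j$ is a component of $P\theta\tau_j$, there are $i$ and $\sigma$ with $\theta\tau_j=\theta_i\sigma$ and $\lambda_j=\kappa_i\sigma$. The induction hypothesis for the $i$th premise and $\sigma$ gives the $j$th new premise. If the mark of $P\theta$ was erased, we also erase the marks of $\lambda_j$.

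For the other rules, apply the induction hypothesis to the premises with $\theta$ itself, erasing marks in the same way. The rules $\pR$ and $\nL$ still apply by (\ref{eq:stable}). The first premise of $\muL$ or $\nuR$ is left unchanged. An instance of \textsc{Init} remains one. In every case the new premises are marked sequents by (\ref{eq:V}).
\end{proof}

\subsection{Reducing a marked cut}

Define $f(r,m,n)\in\mathbb N$ by lexicographic recursion. Let $f$ be $0$ if some argument is negative, and otherwise put
\begin{gather*}
g=f(r,m,n-1),\qquad g'=f(r,m-1,g),\\
f(r,m,n)=1+\max\{m,\ n,\ g,\ g',\ f(r,m-1,n),\ f(r-1,g,g')\}.
\end{gather*}

\begin{lemma}[Reduction lemma]\label{lem:red}
Let $\Pi_1$ and $\Pi_2$ be marked derivations of
\[
A\mid\Gamma\vdash C^*\qquad\text{and}\qquad A\mid\Gamma,C^*\vdash F,
\]
of heights at most $m$ and $n$, where $m,n\in\mathbb N$. Let $r\in\mathbb N$, and suppose that $C$ is a $\K$-atom or that $\rk(A,C)\leq r$. Then $A\mid\Gamma\vdash F$ has a marked derivation of height at most $f(r,m,n)$, with no new invariants.
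\end{lemma}

\begin{proof}
By lexicographic induction on $(r,m,n)$. If $C$ is a $\K$-atom, apply the cut rule. So assume that $C^*$ is marked. It is then not principal in any $\muL$ or $\nuR$. We omit anchors from the notation. Whenever a sequent is instantiated, so is its anchor, and Lemma~\ref{lem:rank}(1) preserves the bound on the rank.

\medskip\noindent\emph{Right commutative case.}
Suppose $C^*$ is not principal in the last rule of $\Pi_2$. Apart from the first premise of $\muL$ or $\nuR$, which we keep, each premise has the form $\Gamma\theta,\Delta,C^*\theta\vdash F'$, where $\theta$ may be the identity. Lemma~\ref{lem:subst} turns $\Pi_1$ into a derivation of $\Gamma\theta,\Delta\vdash C^*\theta$. The induction hypothesis for $(r,m,n-1)$ gives $\Gamma\theta,\Delta\vdash F'$ with height at most $g$. Now apply the same rule again.

\medskip\noindent\emph{Axiom cases.}
If $\Pi_2$ is \textsc{Init} on $C^*$, then $F$ is $C$, marked or plain, and we apply Lemma~\ref{lem:subst} to $\Pi_1$. If $\Pi_1$ is \textsc{Init}, then $\Gamma$ contains $C$, marked or plain, and we apply Lemma~\ref{lem:subst} to $\Pi_2$. In both cases marks are only erased.

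\medskip\noindent\emph{Left commutative case.}
Suppose $\Pi_1$ ends with $\pL$, $\nL$, $\muL$ or a cut. Each premise that inherits the right-hand side has the form $\Gamma\theta,\Delta\vdash C^*\theta$. Lemma~\ref{lem:subst} turns $\Pi_2$ into a derivation of $\Gamma\theta,\Delta,C^*\theta\vdash F\theta$. The induction hypothesis for $(r,m-1,n)$ gives $\Gamma\theta,\Delta\vdash F\theta$. Keep the other premises and apply the same rule again.

\medskip
In the remaining cases $C^*$ is principal in a right rule of $\Pi_1$ and in a left rule of $\Pi_2$.

\medskip\noindent\emph{Positive essential case.}
The premise of $\Pi_1$ is $\Gamma\vdash B^*$, for a component $B$ of $C$. The cover used in $\Pi_2$ provides $i$ and $\sigma$ such that $\theta_i\sigma$ is the identity and $B_i\sigma=B$. Applying $\sigma$ to the $i$th premise gives $\Gamma,C^*,B^*\vdash F$ with height at most $n-1$. We remove $C^*$ by the induction hypothesis for $(r,m,n-1)$, using a weakening of $\Pi_1$. This gives $\Gamma,B^*\vdash F$ with height at most $g$.

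Either $B$ is a $\K$-atom, or $\rk(A,B)\leq r$ by Lemma~\ref{lem:rank}(2). So the induction hypothesis for $(r,m-1,g)$ gives $\Gamma\vdash F$ with height at most $g'$.

\medskip\noindent\emph{Negative essential case.}
Let $\vec B\Rightarrow E$ be the component used in $\Pi_2$. Removing $C^*$ from the premises of $\Pi_2$ as before gives derivations of
\[
\Gamma\vdash B^*\quad(B\in\vec B)\qquad\text{and}\qquad\Gamma,E^*\vdash F
\]
with height at most $g$. The cover used in $\Pi_1$ and Lemma~\ref{lem:subst} give $\Gamma,\vec B^*\vdash E^*$ with height at most $m-1$. Either $E$ is a $\K$-atom or $\rk(A,E)\leq r$. After weakening, the induction hypothesis for $(r,m-1,g)$ gives $\Gamma,\vec B^*\vdash F$ with height at most $g'$.

If $\vec B$ is empty, we are done. If it consists of a $\K$-atom, we finish with the cut rule. Otherwise it consists of a marked formula $B$, and the step from $C$ to $B$ is negative. By Lemma~\ref{lem:rank}(2) we have $r\geq1$ and $\rk(A,B)\leq r-1$. We finish by the induction hypothesis for $(r-1,g,g')$.
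\end{proof}

\section{Cut elimination}\label{sec:elim}

Call a set $\mathcal F$ of formulas \emph{tame over $\K$} if for every $k$ there is a natural number $r_k$ with the following property. For every ground instance $A$ of a member of $\mathcal F$, each path inside $\V_k(A)$ has weight at most $r_k$.

\begin{lemma}[Elimination lemma]\label{lem:elim}
Let $\mathcal F$ be tame over $\K$. Consider a derivation of finite height in which every cut formula is in $\mathcal F$ or is a $\K$-atom, and in which $\muL$ and $\nuR$ are applied only to $\K$-atoms. Its end sequent has a $\K$-derivation of finite height with no new invariants.
\end{lemma}

\begin{proof}
Put $e(0)=0$ and $e(h+1)=f(r_{e(h)},e(h),e(h))$, so that $e(h+1)>e(h)$. We show by induction on $h$ that a derivation of height at most $h$ yields a $\K$-derivation of height at most $e(h)$. A derivation of height $0$ has no cut. For height at most $h+1$, first transform the derivations of the premises. Then apply the last rule again, unless it is a cut on a formula $A\in\mathcal F$ that is not a $\K$-atom.

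In that case we have $\K$-derivations of $\Gamma\vdash A$ and $\Gamma,A\vdash C$ of height at most $k=e(h)$. Take $A$ as anchor, mark the two displayed occurrences of $A$, and propagate the marks upwards. A formula that is marked in a sequent at distance $j$ from the root lies in $\V_j$ of the anchor of that sequent. This follows by induction on $j$ from (\ref{eq:V}). Since $j\leq k$, both derivations become marked derivations.

Tameness gives $\rk(A,A)\leq r_k$. Lemma~\ref{lem:red} therefore gives a derivation of the plain sequent $\Gamma\vdash C$ of height at most $e(h+1)$.
\end{proof}

The next lemma is the only place where narrowness is used.

\begin{lemma}[Tameness lemma]\label{lem:tame}
Let $\D$ be narrow and let $\mathcal C$ be a class. Suppose $\K$ contains every predicate outside $\mathcal C$ that occurs in a clause of $\mathcal C$. Then the set of atoms of $\mathcal C$ is tame over $\K$.
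\end{lemma}

\begin{proof}
Let $A$ be a ground atom of $\mathcal C$. Every formula in $\V_k(A)$ has at most $b$ logical symbols. Every atom in $\V_k(A)$ belongs to $\mathcal C$ and is reached from $A$ by at most $k$ recursive calls. These atoms therefore have at most $w_k$ different levels.

Divide a path inside $\V_k(A)$ into pieces at its atoms. A step from an atom is not negative, and every other step lowers the number of logical symbols. So each piece has weight at most $b$. A piece of nonzero weight between two atoms lowers the level strictly, so there are at most $w_k-1$ such pieces. Counting also the first and last pieces, the weight is at most $b(w_k+1)$.
\end{proof}

\begin{theorem}[Cut elimination]\label{thm:cut}
Let $\D$ be a finite narrow set of definitions, and let $\Pi$ be a bounded derivation of $\Gamma\vdash C$.
\begin{enumerate}
\item If $\Pi$ is induction-free, then $\Gamma\vdash C$ has a cut-free, induction-free derivation of finite height.
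\item In general, let $\K_0$ be the set of predicates to which $\Pi$ applies $\muL$ or $\nuR$. Then $\Gamma\vdash C$ has a $\K_0$-derivation of finite height, all of whose invariants occur in $\Pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is the case $\K_0=\emptyset$ of part (2). List the classes as $\mathcal C_1,\dots,\mathcal C_q$, so that the clauses of each class mention only it and earlier classes. Put $\K_j=\K_0\cup\mathcal C_1\cup\dots\cup\mathcal C_j$.

The set $\K_q$ contains every predicate. A path without atoms is no longer than the number of logical symbols in its first formula. Since $\Pi$ is bounded, its cut formulas form a set that is tame over $\K_q$. Lemma~\ref{lem:elim} gives a $\K_q$-derivation of finite height.

For $j=q,\dots,1$, the atoms of $\mathcal C_j$ are tame over $\K_{j-1}$ by Lemma~\ref{lem:tame}. So Lemma~\ref{lem:elim} turns a $\K_j$-derivation of finite height into a $\K_{j-1}$-derivation of finite height.
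\end{proof}

\section{Induction from weak stratification}\label{sec:ind}

We now drop narrowness. Fix a base type $\iota$ with constants $z:\iota$ and $s:\iota\to\iota$. For a ground term $t:\iota$, let $|t|$ be the number of leading occurrences of $s$ in its normal form. The predicate $\n{nat}$ is defined by
\[
\n{nat}\ z\defn\top\qquad\qquad\n{nat}\ (s\ X)\defn\n{nat}\ X,
\]
and is \emph{not} declared inductive. A \emph{property} is a closed term of type $\iota\to o$ without nominal constants.

\begin{theorem}[Induction from stratification]\label{thm:ind}
Let $\D$ be weakly stratified and define $\n{nat}$ as above. Let $G$ be a property in the language of $\D$. There is a weakly stratified extension of $\D$ by eight clauses in which
\[
G\,z,\ \ \forall x.\,G\,x\imp G\,(s\,x)\ \vdash\ \forall x.\,\n{nat}\ x\imp G\,x
\]
has a finite induction-free derivation. If $G\,x$ is first-order, so are the new clauses and the derivation.
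\end{theorem}

\subsection{The clauses}

The starting point is the argument of L\"ob's theorem and Yablo's paradox. To prove $G\,a$, attach to each $y\leq a$ the claim that if all the claims below $y$ hold, then $G\,y$ holds. Each such claim can be proved outright. The difficulty is to express ``all the claims below $y$''. A guard $y'<y$ does not help, because levels ignore guards. A definition that counts down from $y$ is stratified, but it seems to need induction before it can be used.

We stamp each claim with its distance $m$ from $a$. The claims with stamp at least $n$ are stored in a \emph{pool}, under $n$ layers of wrapping. The initial pool has no wrapping, and the next pool is obtained by adding one layer. Neither operation needs induction. Removing $n$ layers does need induction up to $n$, and the predicate $\n{short}$ hands the right to use that much induction from each claim to the next.

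We use the abbreviations
\begin{align*}
\Num(m)&:=\n{shift}\ m\ z\ m\ \wedge\ \forall k,n.\,(\n{shift}\ m\ k\ n\imp\n{shift}\ m\ (s\,k)\ (s\,n)),\\
\Pool(a,x,n)&:=\forall k,y,m.\ \n{shift}\ n\ k\ m\imp\n{nat}\ y\imp\n{wrap}\ a\ x\ n\ k\ y\ m,\\
\Open(a,y,m,n)&:=\forall x,k.\ \n{wrap}\ a\ x\ n\ k\ y\ m\imp\n{claim}\ a\ y\ m,\\
\Phi_{a,y,m}(n)&:=\Open(a,y,s\,m,s\,n)\wedge\n{short}\ a\ y\ (s\,m)\ (s\,n).
\end{align*}
The eight clauses are:
\begin{align*}
\n{shift}\ z\ M\ M&\defn\top\\
\n{shift}\ (s\,N)\ K\ M&\defn\n{shift}\ N\ (s\,K)\ M\\[3pt]
\n{wrap}\ A\ A\ z\ M\ Y\ M&\defn\n{claim}\ A\ Y\ M\\
\n{wrap}\ A\ X\ (s\,N)\ K\ Y\ M&\defn\n{wrap}\ A\ (s\,X)\ N\ (s\,K)\ Y\ M\\[3pt]
\n{short}\ A\ z\ M\ N&\defn\top\\
\n{short}\ A\ (s\,Y)\ M\ N&\defn\Phi_{A,Y,M}(z)\imp\bigl(\forall n.\,\Phi_{A,Y,M}(n)\imp\Phi_{A,Y,M}(s\,n)\bigr)\imp\Phi_{A,Y,M}(N)\\[3pt]
\n{claim}\ A\ z\ M&\defn\top\\
\n{claim}\ A\ (s\,Y)\ M&\defn\Num(M)\imp\n{short}\ A\ (s\,Y)\ M\ M\imp\Pool(A,Y,s\,M)\imp G\,(s\,Y).
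\end{align*}
The heads are first-order and contain all the variables of their clauses, so the clauses also meet the syntactic restrictions of \cite{Gu26}.

\subsection{Stratification}

\begin{lemma}\label{lem:strat}
The extension of $\D$ by these clauses is weakly stratified.
\end{lemma}

\begin{proof}
Keep the levels of $\D$. Let $\beta\geq2$ exceed the level of every ground formula in its language. For ground terms put
\[
d(a,m)=\max(|a|-|m|,0),\qquad\rho(a,y,m)=\beta+\omega\cdot d(a,m)+4|y|.
\]
Call $\n{wrap}\ a\ x\ n\ k\ y\ m$ \emph{live} if there is a $j$ with $n=s^jz$, $a=s^jx$ and $m=s^jk$. Give level $0$ to the atoms of $\n{shift}$ and to the atoms of $\n{wrap}$ that are not live. For the other new atoms put
\begin{gather*}
\lvl(\n{short}\ a\ y\ m\ n)=\rho(a,y,m),\\
\lvl(\n{claim}\ a\ y\ m)=\lvl(\n{wrap}\ a\ x\ n\ k\ y\ m)=\rho(a,y,m)+1.
\end{gather*}

The clauses for $\n{shift}$ and those with body $\top$ are immediate. In the first clause for $\n{wrap}$, the head is live. In the second, the head is live exactly when the body is. So in both clauses the head and body have the same level.

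For $\n{short}\ a\ (s\,y)\ m\ n$, every formula $\Phi_{a,y,m}(n')$ has level at most $\rho(a,y,s\,m)+2$. The body therefore has level at most $\rho(a,y,s\,m)+4\leq\rho(a,s\,y,m)$.

For $\n{claim}\ a\ (s\,y)\ m$, consider a live atom $\n{wrap}\ a\ y\ (s\,m)\ k\ y'\ m'$ arising from $\Pool(a,y,s\,m)$. Liveness gives $|a|\geq|m|+1$ and $|m'|\geq|m|+1$. Hence $d(a,m')<d(a,m)$, and the atom has level below $\beta+\omega\cdot d(a,m)$, whatever $y'$ is. So $\Pool(a,y,s\,m)$ has level at most $\rho(a,s\,y,m)$. The same bound holds for $\Num(m)$, for $\n{short}\ a\ (s\,y)\ m\ m$ and for $G\,(s\,y)$. The body thus has level at most $\rho(a,s\,y,m)+1$, as required.
\end{proof}

\subsection{The derivation}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
By Lemma~\ref{lem:strat} it remains to give the derivation. We reason inside the logic from the two hypotheses on $G$. Each statement below is universally closed and is used later through a cut. Every case analysis is one application of $\pL$ with first-order most general unifiers. Say that a formula $\varphi(n)$ is \emph{hereditary} if we have derived $\varphi(z)$ and $\forall n.\,\varphi(n)\imp\varphi(s\,n)$.

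\medskip\noindent(a) \emph{$\Num(m)$ is hereditary in $m$.}
We have $\n{shift}\ z\ z\ z$. Case analysis on $\n{shift}\ z\ k\ n$ identifies $k$ with $n$. This gives $\Num(z)$.

Assume $\Num(m)$. Its two conjuncts give $\n{shift}\ m\ (s\,z)\ (s\,m)$, and hence $\n{shift}\ (s\,m)\ z\ (s\,m)$. From $\n{shift}\ (s\,m)\ k\ n$ we obtain in turn $\n{shift}\ m\ (s\,k)\ n$, then $\n{shift}\ m\ (s\,(s\,k))\ (s\,n)$, and then $\n{shift}\ (s\,m)\ (s\,k)\ (s\,n)$.

\medskip\noindent(b) \emph{$\Pool(a,s\,x,n)\imp\Pool(a,x,s\,n)$.}
Assume $\n{shift}\ (s\,n)\ k\ m$ and $\n{nat}\ y$. Then $\n{shift}\ n\ (s\,k)\ m$. The given pool yields $\n{wrap}\ a\ (s\,x)\ n\ (s\,k)\ y\ m$, and the second clause for $\n{wrap}$ yields $\n{wrap}\ a\ x\ (s\,n)\ k\ y\ m$.

\medskip\noindent(c) \emph{$\Open(a,y,m,n)$ is hereditary in $n$.}
Case analysis on $\n{wrap}\ a\ x\ z\ k\ y\ m$ gives $\n{claim}\ a\ y\ m$. Case analysis on $\n{wrap}\ a\ x\ (s\,n)\ k\ y\ m$ gives $\n{wrap}\ a\ (s\,x)\ n\ (s\,k)\ y\ m$, to which $\Open(a,y,m,n)$ applies.

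\medskip\noindent(d) \emph{If $\n{nat}\ y$, then $\n{short}\ a\ y\ m\ n$ is hereditary in $n$.}
Analyse $\n{nat}\ y$. If $y$ is $z$, the atom holds for every $n$. Otherwise it is equivalent to a formula of the shape
\[
\varphi(z)\imp\bigl(\forall n'.\,\varphi(n')\imp\varphi(s\,n')\bigr)\imp\varphi(n).
\]
Such a formula is hereditary in $n$ by pure logic. No information about $\varphi$ is needed.

\medskip\noindent(e) \emph{If $\n{nat}\ y$ and $\n{short}\ a\ (s\,y)\ m\ n$, then $\Phi_{a,y,m}(n)$.}
By (c) and (d), $\Phi_{a,y,m}$ is hereditary. This discharges the two antecedents in the body of $\n{short}\ a\ (s\,y)\ m\ n$.

\medskip\noindent(f) \emph{The formulas $\n{nat}\ y$, $\n{claim}\ a\ y\ m$, $\Num(m)$, $\n{short}\ a\ y\ m\ m$ and $\Pool(a,y,m)$ together imply $G\,y$.}
Analyse $\n{nat}\ y$. If $y$ is $z$, use the hypothesis $G\,z$. If $y$ is $s\,y'$, then (b) gives $\Pool(a,y',s\,m)$. We now have all three antecedents in the body of $\n{claim}\ a\ (s\,y')\ m$.

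\medskip\noindent(g) \emph{$\n{nat}\ y\imp\n{claim}\ a\ y\ m$.}
If $y$ is $z$, this is a clause. Otherwise $y$ is $s\,y'$ with $\n{nat}\ y'$. We assume
\[
\Num(m),\qquad\n{short}\ a\ (s\,y')\ m\ m,\qquad\Pool(a,y',s\,m),
\]
and must prove $G\,(s\,y')$. By (a) and (e) we have
\[
\Num(s\,m),\qquad\Open(a,y',s\,m,s\,m),\qquad\n{short}\ a\ y'\ (s\,m)\ (s\,m).
\]
The first of these contains $\n{shift}\ (s\,m)\ z\ (s\,m)$, so the pool yields $\n{wrap}\ a\ y'\ (s\,m)\ z\ y'\ (s\,m)$. The second turns this into $\n{claim}\ a\ y'\ (s\,m)$. Now (f), applied to $y'$ and $s\,m$, gives $G\,y'$. The second hypothesis on $G$ gives $G\,(s\,y')$.

\medskip
Finally, assume $\n{nat}\ a$. We have $\Pool(a,a,z)$: the assumption $\n{shift}\ z\ k\ m$ identifies $k$ with $m$, and $\n{wrap}\ a\ a\ z\ m\ y\ m$ follows from $\n{nat}\ y$ by (g). We also have $\n{claim}\ a\ a\ z$ by (g), $\Num(z)$ by (a), and $\n{short}\ a\ a\ z\ z$ by (d). So (f) gives $G\,a$.
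\end{proof}

Induction for a formula $\varphi(x)$ with parameters $\vec y$ follows by taking
\[
G\,x:=\n{nat}\ x\wedge\forall\vec y.\,\bigl[\varphi(z)\imp\bigl(\forall n.\,\n{nat}\ n\imp\varphi(n)\imp\varphi(s\,n)\bigr)\imp\varphi(x)\bigr],
\]
for which both hypotheses of the theorem are derivable. Applying the theorem repeatedly supplies any finite number of instances.

\section{Applications}\label{sec:app}

\subsection{Conservativity and proof search}

\begin{corollary}[Conservativity]\label{cor:cons}
Let $\D'$ be a narrow extension of $\D$. Suppose that a sequent in the language of $\D$ has a bounded derivation over $\D'$, in which $\muL$ and $\nuR$ are used only with predicates and invariants in the language of $\D$. Then it has a bounded derivation over $\D$, which is induction-free if the given one is.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cut}. The remaining cut formulas and invariants are in the language of $\D$. This language is closed under substitution and under taking components. So, working upwards from the root, no other predicate appears.
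\end{proof}

\begin{corollary}[Completeness of cut-free search]
Let $\D$ be narrow and first-order. A sequent with a first-order induction-free derivation, of any height, has a finite cut-free derivation in which case analysis uses most general unifiers.
\end{corollary}

\begin{proof}
If a first-order pair $(\theta,\kappa)$ factors through a first-order member of a cover, it does so by a first-order $\sigma$. Our constructions can therefore be carried out within the first-order fragment. For derivations without marks, the proof of Lemma~\ref{lem:subst} works with arbitrary cut formulas. Use it to replace all covers by the finite ones of Section~\ref{sec:logic}. The resulting tree is well-founded and finitely branching, hence finite. Apply Theorem~\ref{thm:cut}, and then replace the covers once more.
\end{proof}

\subsection{Induction along a terminating relation}

A \emph{terminating system} is a finite set of rules $l\to r$, between first-order terms of type $\iota$, whose ground instances admit no infinite chain $u_0\to u_1\to\cdots$. Rules apply at the root only, and $r$ may contain variables that are not in $l$. Given such a system and properties $N$ and $G$, consider the following clauses, of which the first two are repeated for each rule.
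\begin{equation}\label{eq:lob}
\begin{aligned}
\n{next}\ l\ r&\defn\top&
\n{at}\ U\ z&\defn\n{lob}\ U\\
\n{via}\ l\ r\ K&\defn\n{at}\ r\ K\qquad&
\n{at}\ U\ (s\,K)&\defn\forall v.\,\n{next}\ U\ v\imp\n{via}\ U\ v\ K\\
&&\n{lob}\ U&\defn\bigl(\forall k.\,N\,k\imp\n{at}\ U\ (s\,k)\bigr)\imp G\,U
\end{aligned}
\end{equation}

\begin{lemma}[L\"ob lemma]\label{lem:lob}
Let $N$ and $G$ be in the language of a weakly stratified $\D$. The extension of $\D$ by (\ref{eq:lob}) is weakly stratified. In it, $\forall u.\,G\,u$ has a finite induction-free derivation from the following assumptions:
\begin{enumerate}
\item $N\,z$ and $\forall k.\,N\,k\imp N\,(s\,k)$;
\item $F\,z\imp(\forall k.\,F\,k\imp F\,(s\,k))\imp\forall k.\,N\,k\imp F\,k$, where $F\,k:=\forall u.\,\n{at}\ u\ k$;
\item $\forall u.\,(\forall v.\,\n{next}\ u\ v\imp G\,v)\imp G\,u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\beta$ as in Lemma~\ref{lem:strat}, and put $\gamma(u)=\sup\{\gamma(v)+1\mid u\to v\}$. Give $\n{next}$ level $0$. Give $\n{lob}\ u$ and $\n{at}\ u\ z$ the level $\beta+\gamma(u)+1$. Give $\n{via}\ u\ v\ k$, and $\n{at}\ u\ k$ for $k\neq z$, the level $\beta+\gamma(u)$. The clauses for $\n{via}$ are stratified because $u\to v$ implies $\gamma(v)+1\leq\gamma(u)$. The other clauses are checked directly.

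Case analysis on $\n{via}$ in one direction, and on $\n{next}$ in the other, shows that
\begin{equation}\label{eq:at}
\n{at}\ u\ (s\,k)\quad\text{is equivalent to}\quad\forall v.\,\n{next}\ u\ v\imp\n{at}\ v\ k .
\end{equation}
Write $\Box u$ for $\forall k.\,N\,k\imp\n{at}\ u\ (s\,k)$. Assume $\Box u$ and $\n{next}\ u\ v$. By (\ref{eq:at}) and assumption 1, instantiating $\Box u$ at $z$ gives $\n{lob}\ v$, and instantiating it at successors gives $\Box v$. Hence $G\,v$. By assumption 3, $\Box u$ therefore implies $G\,u$.

This proves $\n{lob}\ u$ for all $u$, and so $F\,z$. By (\ref{eq:at}), $F\,k$ implies $F\,(s\,k)$. Assumptions 1 and 2 now give $\Box u$ for all $u$, and hence $G\,u$.
\end{proof}

When $N$ is $\n{nat}$, Theorem~\ref{thm:ind} supplies assumption 2. So well-founded induction along any terminating system can be obtained without an induction rule.

\subsection{Completeness for arithmetic}

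Fix a first-order signature on $\iota$ with $z$, $s$, $\n{nil}$, a binary constructor $::$ that associates to the right, and ternary constructors $\n{add}$ and $\n{mul}$. Let $\D_0$ consist of the clauses for $\n{nat}$, the clause $\n{eq}\ X\ X\defn\top$, and
\begin{align*}
\n{sum}\ z\ B\ B&\defn\top&\n{sum}\ (s\,A)\ B\ (s\,C)&\defn\n{sum}\ A\ B\ C\\
\n{prod}\ z\ B\ z&\defn\top&\n{prod}\ (s\,A)\ B\ E&\defn\exists c.\,\n{prod}\ A\ B\ c\wedge\n{sum}\ c\ B\ E .
\end{align*}
Its language also contains undefined predicate letters $\vec P$. For a sentence $\varphi$ of first-order arithmetic with these letters, obtain $\varphi^\circ$ as follows. Write $\varphi$ in relational form, take its G\"odel--Gentzen negative translation, and restrict its quantifiers to $\n{nat}$.

We use two published results.
\begin{itemize}
\item \emph{Normal form} \cite[Lemma V.1.4]{Si09}. For every $\Sigma^1_1$ sentence there is a primitive recursive predicate $R$ such that $\mathsf{ACA}_0$ proves the sentence equivalent to $\exists f\,\forall m\,R(f[m])$. Here $f[m]$ codes the first $m$ values of $f$.
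\item \emph{Diophantine form} \cite{GD82}. In Peano arithmetic, every $\Sigma_1$ formula is provably equivalent to an existentially quantified polynomial equation.
\end{itemize}

\begin{theorem}[Completeness]\label{thm:complete}
A sentence $\varphi$ is true in $\mathbb N$ under every interpretation of $\vec P$ if and only if $\vdash\varphi^\circ$ has a finite induction-free derivation in some finite, first-order, weakly stratified extension of $\D_0$.
\end{theorem}

\begin{proof}
\emph{Soundness.} Fix an interpretation of $\vec P$ on numerals, and make these predicates false elsewhere. We assign truth values to ground formulas so that a positive formula is true when some component is true, and a negative formula is true when all its components are true as material implications. This is possible by recursion on levels. Once the atoms of level below $\alpha$ have values, a formula of level at most $\alpha$ is monotone in the atoms of level $\alpha$, and we take a least fixed point.

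By induction on an induction-free derivation, every ground instance of its end sequent is true. For $\pR$ and $\nL$ this uses stability. For $\pL$ and $\nR$ it uses the defining property of a cover. By induction on terms, $\n{nat}$ holds exactly of the numerals, and $\n{sum}$ and $\n{prod}$ compute sums and products of numerals. So the truth of $\varphi^\circ$ gives the truth of $\varphi$.

\medskip\noindent\emph{Reduction to transfinite induction.}
For the converse we begin with a standard argument \cite{KSW60}, in the form given in \cite[\S2]{PRR24}. Take $R$ from the normal form of $\exists\vec P\,\neg\varphi$. Let $y\prec x$ mean that the sequence $y$ extends $x$ by one entry and that all initial segments of $y$ satisfy $R$. Since $\varphi$ is valid, $\prec$ is well-founded.

Peano arithmetic in the language with $\vec P$, together with the scheme of induction along $\prec$, proves $\varphi$. Otherwise, take a model of this theory and of $\neg\varphi$. With its parametrically definable sets it is a model of $\mathsf{ACA}_0$, so it has a definable $f$ with $\forall m\,R(f[m])$. Induction along $\prec$ then fails for the formula ``$x$ is not an initial segment of $f$''.

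By the Diophantine form, we may replace $y\prec x$ by a formula $\exists\vec w.\,E(y,x,\vec w)$. Here $E$ is a nonempty conjunction of equations $a+b=c$ and $a\cdot b=c$ between variables and numerals.

Given induction on $\n{nat}$, the clauses of $\D_0$ prove the axioms of Heyting arithmetic relativized to $\n{nat}$. The equality and successor axioms follow by case analysis on $\n{eq}$. Totality and functionality of $\n{sum}$ and $\n{prod}$ follow by induction on the first argument. Since negatively translated formulas are stable under double negation, the translation of an instance of induction along $\prec$ follows from an instance of the same scheme. So $\varphi^\circ$ has a finite induction-free derivation from finitely many instances of induction on $\n{nat}$ and along $\prec$.

\medskip\noindent\emph{A terminating system.}
Let $L(y,x,\vec w)$ be the list of the equations of $E$, written as terms $\n{add}\ a\ b\ c$ and $\n{mul}\ a\ b\ c$. Consider the rules
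\begin{align*}
x::\n{nil}&\ \to\ y::L(y,x,\vec w)\\
y::\n{add}\ z\ b\ b::l&\ \to\ y::l\\
y::\n{add}\ (s\,a)\ b\ (s\,c)::l&\ \to\ y::\n{add}\ a\ b\ c::l\\
y::\n{mul}\ z\ b\ z::l&\ \to\ y::l\\
y::\n{mul}\ (s\,a)\ b\ e::l&\ \to\ y::\n{mul}\ a\ b\ c::\n{add}\ c\ b\ e::l .
\end{align*}
To a ground term $y::l$ attach two numbers: the sum of $|a|+1$ over the entries $\n{mul}\ a\ b\ c$ of $l$, and the corresponding sum over its entries $\n{add}\ a\ b\ c$. The last four rules lower this pair lexicographically. So an infinite chain would use the first rule infinitely often.

Call an entry \emph{correct} if its equation holds for the numbers $|a|,|b|,|c|$. In each of the last four rules, if the entries on the right are correct, then so are those on the left. Hence, if $x::\n{nil}$ and $y::\n{nil}$ are consecutive places in a chain at which the first rule is used, then $|y|\prec|x|$. The system is therefore terminating.

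\medskip\noindent\emph{Deriving induction along $\prec$.}
Parameters can be absorbed as after Theorem~\ref{thm:ind}. So it is enough to derive $\forall x.\,\n{nat}\ x\imp\psi\,x$ for a property $\psi$ for which we have already derived
\begin{equation}\label{eq:prog}
\forall x.\,\n{nat}\ x\imp(\forall y.\,\n{nat}\ y\imp y\prec x\imp\psi\,y)\imp\psi\,x .
\end{equation}
Add the following clauses, which contain no implications:
\begin{gather*}
\n{ok}\ \n{nil}\defn\top\qquad
\n{ok}\ (\n{add}\ A\ B\ C::L)\defn\n{sum}\ A\ B\ C\wedge\n{ok}\ L\\
\n{ok}\ (\n{mul}\ A\ B\ C::L)\defn\n{prod}\ A\ B\ C\wedge\n{ok}\ L .
\end{gather*}
Apply Lemma~\ref{lem:lob} with $N=\n{nat}$ and
\[
G\,u:=\forall y,l.\ \n{eq}\ u\ (y::l)\imp\n{nat}\ y\imp\n{ok}\ l\imp\psi\,y .
\]
To derive assumption 3 of that lemma, suppose that $G$ holds of all successors of $y::l$, assume $\n{nat}\ y$, and analyse $\n{ok}\ l$.

If $l$ is $\n{nil}$, we use (\ref{eq:prog}). Given $y'\prec y$ with $\n{nat}\ y'$ and witnesses $\vec w$, we have $\n{ok}\ L(y',y,\vec w)$. The term $y'::L(y',y,\vec w)$ is a successor of $y::\n{nil}$, so $\psi\,y'$ holds. Hence $\psi\,y$.

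Otherwise, analyse the atom of $\n{sum}$ or $\n{prod}$ that belongs to the first entry of $l$. The four cases match the last four rules. Each provides a successor $y::l'$ with $\n{ok}\ l'$, which gives $\psi\,y$.

The lemma now yields $\forall u.\,G\,u$ from one more instance of induction on $\n{nat}$. Taking $u=x::\n{nil}$ gives the desired conclusion. We have used finitely many first-order clauses and finitely many first-order instances of induction on $\n{nat}$. Theorem~\ref{thm:ind} supplies those instances.
\end{proof}

By Corollary~\ref{cor:cons}, a finite induction-free derivation in a narrow extension proves nothing in this language beyond what $\D_0$ proves. By Theorem~\ref{thm:complete}, such derivations in weakly stratified extensions prove the translation of every arithmetical truth. The strength comes from the assertion, made outside the logic, that a level function exists.

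\subsection{The limits of cut elimination}

Define $\n{inf}\ (s\ X)\defn\n{inf}\ X$, with neither $\n{inf}$ nor $\n{nat}$ declared inductive.

\begin{proposition}\label{prop:sharp}
The sequent $\n{nat}\ x,\ \n{inf}\ x\vdash\bot$ has no cut-free derivation in any extension of these clauses. In suitable extensions it has each of the following:
\begin{enumerate}
\item a finite induction-free derivation, over first-order weakly stratified definitions;
\item a finite derivation with one use of $\muL$, over narrow definitions;
\item an induction-free derivation of infinite height, over narrow definitions.
\end{enumerate}
\end{proposition}

\begin{proof}
Call $\Gamma\vdash\bot$ \emph{bad} if some instance $\Gamma\theta$ consists of atoms $\n{nat}\ (s^iy)$ and $\n{inf}\ (s^jy)$ for a single variable $y$. A cut-free derivation of a bad sequent must end with $\pL$ on some $A\in\Gamma$. The atom $A\theta[s\,y/y]$ has a component of the same form. Factoring this component through the cover shows that some premise is bad. Since derivations are well-founded, no bad sequent has a cut-free derivation.

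Put $G\,x:=\n{inf}\ x\imp\bot$. Both hypotheses of Theorem~\ref{thm:ind} follow by case analysis, which proves (1).

For (2) and (3), use Lemma~\ref{lem:lob} with this $G$ and the single rule $s\,x\to x$. Assumption 3 follows by case analysis on $\n{inf}$. The predicates $\n{lob}$, $\n{at}$ and $\n{via}$ form a class. A recursive call in it keeps the first argument or removes one $s$ from it, and each first argument accounts for two levels. All other predicates used here can be given level $0$. So the definitions are narrow, with $w_k=2(k+1)$.

For (2), let $N$ be an inductive predicate defined by $N\,x\defn\n{eq}\ x\ z\vee\exists y.\,\n{eq}\ x\ (s\,y)\wedge N\,y$. Assumption 1 follows by unfolding, and assumption 2 by one use of $\muL$.

For (3), add an equality $\n{eq}'\ X\ X\defn\top$ at type $\iota\to\iota$, and put
\[
N\,k:=\exists f.\ \n{eq}'\ (\lambda x.\,f\,(s\,x))\ (\lambda x.\,s\,(f\,x))\wedge\n{eq}\ k\ (f\,z).
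\]
The solutions of the first equation are the terms $f=\lambda x.\,s^jx$. Indeed, write $f\,x=s^jt$ with $t$ not headed by $s$. The equation gives $t[s\,x/x]=s\,t$, which forces $t=x$. So case analysis on $N\,k$ has one premise for each numeral $k$. This gives assumptions 1 and 2 without an induction rule.
\end{proof}

\section{Related and future work}\label{sec:related}

The closest work is that of Tiu \cite{Ti12}, Guermond and Nadathur \cite{GN25}, and Guermond \cite{Gu26}, discussed in the introduction. Guermond and Nadathur \cite{GN26} have since proposed an induction rule for inductive definitions that are themselves only ground stratified. Baelde and Nadathur \cite{BN12} prove strong normalization for natural deduction with recursive definitions as rewrite rules. Their equality elimination suspends substitutions and contains a form of cut, so their normal forms are not cut-free in the present sense. The case analysis in Lemma~\ref{lem:red} is the usual one for logics of definitions \cite{MM00}. What we add is the rank relative to an anchor.

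Theorem~\ref{thm:cut} was suggested by the conservativity of compositional truth without induction. That result is due to Kotlarski, Krajewski and Lachlan \cite{KKL81}. Enayat and Visser \cite{EV15} reproved it by compactness, and Leigh \cite{Le15} by a cut elimination argument with finite approximations of formulas. We owe to these works the idea that a finite proof inspects only a bounded part of a recursive definition.

Lemma~\ref{lem:lob} is a version of the arguments of L\"ob \cite{Lo55}, Visser \cite{Vi89} and Yablo \cite{Ya93}. Enayat and Pakhomov \cite{EP19} use such an argument to derive induction from a truth predicate, with an additional axiom saying that truth commutes with disjunctions of arbitrary length. Theorem~\ref{thm:ind} needs only the unfolding of finitely many clauses. The predicate $\n{short}$ is in the tradition of Solovay's shortening of definable cuts, and the numerals in Proposition~\ref{prop:sharp}(3) are a standard device from higher-order unification \cite{Go81}. Weak stratification is a close relative of local stratification \cite{Pr88}, and on first-order terms the definition rules express Clark's completion \cite{Cl78}. Theorems~\ref{thm:ind} and~\ref{thm:complete} can therefore also be read as results on the strength of completed definitions.

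Two questions remain. First, narrowness is a sufficient condition, and we have not characterized the definitions for which Theorem~\ref{thm:cut} holds. A natural next case is lexicographic recursion in which a later argument may be chosen freely when an earlier one decreases. Second, suppose that inductive definitions, coinductive definitions and invariants depend only on strictly stratified predicates. Corollary~\ref{cor:cons} gives conservativity in that case. We expect that the cuts left by Theorem~\ref{thm:cut}(2) can then be removed for arbitrary end sequents, but we have not proved this.

\begin{thebibliography}{99}\small

\bibitem{BN12} D.~Baelde and G.~Nadathur. Combining deduction modulo and logics of fixed-point definitions. In \emph{LICS}, 2012. arXiv:1204.6236.

\bibitem{Cl78} K.~L. Clark. Negation as failure. In \emph{Logic and Data Bases}, pages 293--322. Plenum, 1978.

\bibitem{EP19} A.~Enayat and F.~Pakhomov. Truth, disjunction, and induction. \emph{Archive for Mathematical Logic}, 58, 2019. arXiv:1805.09890.

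\bibitem{EV15} A.~Enayat and A.~Visser. New constructions of satisfaction classes. In \emph{Unifying the Philosophy of Truth}. Springer, 2015.

\bibitem{Ga09} A.~Gacek. \emph{A Framework for Specifying, Prototyping, and Reasoning about Computational Systems}. PhD thesis, University of Minnesota, 2009. arXiv:0910.0747.

\bibitem{GMN08} A.~Gacek, D.~Miller, and G.~Nadathur. Combining generic judgments with recursive definitions. In \emph{LICS}, 2008.

\bibitem{GMN11} A.~Gacek, D.~Miller, and G.~Nadathur. Nominal abstraction. \emph{Information and Computation}, 209:48--73, 2011.

\bibitem{GD82} H.~Gaifman and C.~Dimitracopoulos. Fragments of Peano's arithmetic and the MRDP theorem. In \emph{Logic and Algorithmic}, Monographies de L'Enseignement Math\'ematique 30, pages 187--206, 1982.

\bibitem{Go81} W.~D. Goldfarb. The undecidability of the second-order unification problem. \emph{Theoretical Computer Science}, 13:225--230, 1981.

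\bibitem{Gu26} N.~Guermond. Towards weak stratification for logics of definitions. arXiv:2602.03072, 2026.

\bibitem{GN25} N.~Guermond and G.~Nadathur. Ground stratification for a logic of definitions with induction. arXiv:2510.12297, 2025.

\bibitem{GN26} N.~Guermond and G.~Nadathur. Ground stratified inductive definitions. In \emph{FSCD}, 2026. doi:10.4230/LIPIcs.FSCD.2026.18.

\bibitem{KKL81} H.~Kotlarski, S.~Krajewski, and A.~H. Lachlan. Construction of satisfaction classes for nonstandard models. \emph{Canadian Mathematical Bulletin}, 24:283--293, 1981.

\bibitem{KSW60} G.~Kreisel, J.~Shoenfield, and H.~Wang. Number theoretic concepts and recursive well-orderings. \emph{Archiv f\"ur mathematische Logik und Grundlagenforschung}, 5:42--64, 1960.

\bibitem{Le15} G.~E. Leigh. Conservativity for theories of compositional truth via cut elimination. \emph{Journal of Symbolic Logic}, 80:845--865, 2015.

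\bibitem{Lo55} M.~H. L\"ob. Solution of a problem of Leon Henkin. \emph{Journal of Symbolic Logic}, 20:115--118, 1955.

\bibitem{MM00} R.~McDowell and D.~Miller. Cut-elimination for a logic with definitions and induction. \emph{Theoretical Computer Science}, 232:91--119, 2000.

\bibitem{PRR24} F.~Pakhomov, M.~Rathjen, and D.~Rossegger. Feferman's completeness theorem. arXiv:2405.09275, 2024.

\bibitem{Pr88} T.~C. Przymusinski. On the declarative semantics of deductive databases and logic programs. In \emph{Foundations of Deductive Databases and Logic Programming}. Morgan Kaufmann, 1988.

\bibitem{Si09} S.~G. Simpson. \emph{Subsystems of Second Order Arithmetic}. Cambridge University Press, second edition, 2009.

\bibitem{Ti12} A.~Tiu. Stratification in logics of definitions. In \emph{IJCAR}, 2012.

\bibitem{Vi89} A.~Visser. Semantics and the liar paradox. In \emph{Handbook of Philosophical Logic}, volume~4. Reidel, 1989.

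\bibitem{Ya93} S.~Yablo. Paradox without self-reference. \emph{Analysis}, 53:251--252, 1993.

\end{thebibliography}

\end{document}
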